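# When One Plan Distinguishes a Bayes Net from All Others

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the discounted value function of a single deterministic plan determines every probability table of a two-phase temporal Bayes net. For $n$ binary nodes, $k\ge2$ actions and any prescribed nonconstant utility, we show that, for almost every choice of tables, all but an exponentially small fraction of plans do so, provided the matching number of the structure exceeds its maximum in-degree by at least $2\log_2(kn)+15$. If every node is its own parent, this allows in-degree up to $n-2\log_2(kn)-15$. If every node has more than $n-\log_2(kn)$ parents, then for almost every choice of tables no plan suffices.

Subarea: *belief networks*.

Keywords: *Bayes nets, information integration, identifiability, value equivalence, stochastic planning*.

## 1 Introduction

The probabilities in a Bayes net often come from several sources, and the sources seldom agree. Dekhtyar, Goldsmith and Pearce [3] proposed that the tables need not be fused when the competing nets are equivalent for planning. They compared nets by their plans, their probabilities of success and their optimal values, and proved that each comparison is computationally hard. In discussing their example they also remark, without proof, that different tables should rarely give the same value function unless the plan is very crude.

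There are reasons to doubt this. A value function gives one equation per state, while an entire transition distribution is unknown at that state. For unstructured Markov decision processes, even the values of all plans under one utility may fail to determine the model [4, 7]. Moreover, a utility may depend on a single node, and most other nodes may have no path to it.

On the other hand, a sparse net has few probabilities and exponentially many states. This suggests the following question.

> Given a Bayes net and a utility function, how many plans have a value function that no other set of tables reproduces?

We say that such a plan *distinguishes* the net. We consider two-phase temporal nets with $n$ binary nodes and $k\geq2$ actions, and exact equality of infinite-horizon discounted values at all states. The discount factor and the nonconstant utility are arbitrary and fixed. Let $d$ be the maximum in-degree, let $\nu$ be the largest number of nodes that can be assigned distinct parents, and put $L=2^{\nu-d}$. Our answers are as follows.

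1. If $L\ge2^{15}k^2n^2$, then almost every net is distinguished by all but a fraction $2^{-L/(4000k^2)}$ of the plans. The exceptional nets violate explicit regularity conditions.
2. Under the same assumptions, any plan, including an optimal one, becomes distinguishing after a change at a fraction $O(kn/\sqrt L)$ of the states.
3. If $\nu=n$, $k$ and $d$ are fixed, and $n$ is large, then one plan with a circuit of size $O(n^3)$ distinguishes every regular net over the structure.
4. If $\nu=n$ and $k$ is fixed, the exponent in the first result has the optimal order. If every node has exactly $d$ parents and $2^{n-d}<kn$, then almost every net is distinguished by no plan.

The main idea is that *a plan which fails to distinguish a net can be compressed*. Its value function satisfies the Bellman equations of two different nets. The second set of equations lets a decoder predict many of the plan's actions, and saves more bits than it costs to account for the second net.

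Section 2 gives definitions and Section 3 a small example. Section 4 shows that a disagreement in a table supplies many independent equations. Section 5 carries out the compression and proves the first three results, and Section 6 proves the fourth. Section 7 discusses related work.

## 2 Definitions

The nodes are $1,\dots,n$. The set of states is $\mathcal S=\{0,1\}^n$, and $N=2^n$. The set $A$ of actions has size $k\ge2$.

**Definition 1** *A* structure *$G$ assigns to each node $v$ a set $pa(v)$ of parents in the previous phase, possibly including $v$. An* entry *is a triple $(a,v,u)$ with $a\in A$ and $u\in\{0,1\}^{pa(v)}$. A* net *$B$ over $G$ assigns a number in $[0,1]$ to each entry.*

*When action $a$ is taken in state $s$, the nodes take their next values independently, and $v$ becomes $1$ with probability $B(a,v,s|_{pa(v)})$. The resulting distribution on $\mathcal S$ is the row vector $p_{s,a}$.*

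We write $d=\max_v|pa(v)|$, and $M=k\sum_v2^{|pa(v)|}$ for the number of entries. "Almost every net" refers to Lebesgue measure on $[0,1]^M$. Throughout, we fix a utility $r:\mathcal S\to\mathbf R$ and a discount factor $\gamma\in(0,1)$.

**Definition 2** *A* plan *is a map $\pi:\mathcal S\to A$. At state $s$ it* uses *the entry $(\pi(s),v,s|_{pa(v)})$ of each node $v$. Let $P$ be the matrix with rows $p_s=p_{s,\pi(s)}$. The* value function *of $\pi$ is*
$$V_B^\pi=(I-\gamma P)^{-1}r .$$
*The plan* distinguishes *$B$ if $V_{B'}^\pi\ne V_B^\pi$ for every net $B'\ne B$ over $G$.*

For a second net $B'$ we write $q_s$ and $Q$ in place of $p_s$ and $P$. The unit vector of state $s$ is $e_s$.

Let $\nu$ be the size of a maximum matching in the bipartite graph joining parents to children, and let $L=2^{\nu-d}$. If each node is its own parent, then $\nu=n$. Until Section 6 we assume $d\le\nu$.

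Fix a maximum matching, and let $W$ be its set of $\nu$ matched parents. For each node $v$ we define a *test set* $\mathcal S_v$ of $2^\nu$ states. The values on $W$ are arbitrary. Each node of $pa(v)\setminus W$ copies its own designated node of $W\setminus pa(v)$, which is possible because $|pa(v)|\le\nu$. All remaining nodes are $0$. Each setting of $pa(v)$ then occurs in at least $L$ states of $\mathcal S_v$. When $\nu=n$, every test set is $\mathcal S$.

**Definition 3** *A net $B$ is* regular for $\pi$ *if the following hold.*

- (R1) *Every entry lies strictly between $0$ and $1$.*
- (R2) *There are no ties: $p_{s,a}V_B^\pi\ne p_sV_B^\pi$ whenever $a\ne\pi(s)$.*
- (R3) *For each $v$, the rows $p_s$ with $s\in\mathcal S_v$ are linearly independent.*

*It is* regular *if it is regular for every plan.*

No condition will be imposed on the competing net $B'$.

**Lemma 1** *Suppose that $r$ depends on the node $v_0$. Then almost every net is regular. This also holds within the smaller family of nets whose actions have identical tables at all nodes other than $v_0$.*

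**Proof** (R1) fails on a null set. Each of the finitely many instances of (R2) and (R3) says that a rational function of the entries, with no pole in the closed cube, is nonzero. For (R3), take a Gram determinant. It therefore suffices to satisfy each instance by one net in the smaller family, with entries $0$ and $1$ allowed.

For (R3), let every matched child copy its matched parent and every other node become $0$, under all actions. The rows indexed by $\mathcal S_v$ are then distinct unit vectors.

For (R2), fix $\pi$, $s$ and $a\ne\pi(s)$. Choose states $s^+,s^-$ that differ only at $v_0$ and have different utilities. Let $a$ send every state to $s^+$, and let the other actions send every state to $s^-$. The difference in (R2) is $\Delta=V_B^\pi(s^+)-V_B^\pi(s^-)$. The Bellman equation gives
$$\Delta=r(s^+)-r(s^-)+\gamma\sigma\Delta\quad\text{for some }\sigma\in\{-1,0,1\}.$$
Hence $\Delta\ne0$. □

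## 3 Example

Consider a farm with two nodes, weather and harvest. The weather flips with probability $f$ at each step, whatever the farmer does. The harvest has no parents. It becomes $1$ with probability $x$ if the farmer works and with probability $y$ if she rests. The utility is the value $H$ of the harvest node, and $\gamma=1/2$.

The optimal plan for $x>y$ is always to work, and its value is $H+x$. Suppose instead that the farmer works exactly when the weather is good. Solving the Bellman equation gives the value
$$H+\frac{x+y}2\pm\frac{x-y}{2+4f},$$
with the plus sign in good weather. Three consultants might report the following tables.

| | $f$ | $x$ | $y$ | Always work | Work in good weather |
|---|---|---|---|---|---|
| Set 1 | 1/4 | 3/4 | 1/4 | $H+3/4$ | $H+1/2\pm1/6$ |
| Set 2 | 1/2 | 3/4 | 1/4 | $H+3/4$ | $H+1/2\pm1/8$ |
| Set 3 | 1/2 | 5/6 | 1/6 | $H+5/6$ | $H+1/2\pm1/6$ |

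The optimal plan cannot separate Sets 1 and 2. The second plan can, although the weather has no path to the harvest in the net: the plan itself supplies the connection. However, Set 3 compensates for its different weather by changing two other entries. We will show that, in a large sparse regular net, such compensation is possible for very few plans.

It is not enough that a plan uses every entry often. Let each node be its own only parent, let $r(s)=s_1$ and $A=\{0,1\}$, and take $\pi(s)=s_1\oplus s_2$. Every entry is used at a quarter of the states, yet the tables of nodes $3,\dots,n$ have no effect on the value.

## 4 Detecting Independent Equations

Two nets have the same value function $V$ under $\pi$ exactly when
$$(I-\gamma P)V=r\qquad\text{and}\qquad(P-Q)V=0 .$$
We need many equations of the second kind to be independent of the equations of the first kind at the same states. This is where we use the fact that the rows are product distributions.

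For a set $J$ of nodes, identify $\mathbf R^{\mathcal S}$ with $\mathbf R^{\{0,1\}^J}\otimes\mathbf R^{\{0,1\}^{\bar J}}$. A product distribution $\xi$, such as $p_s$, $q_s$ or $e_s$, factors as $\xi^J\otimes\xi^{\bar J}$.

**Lemma 2** *Let $\xi_s$, $s\in X$, be linearly independent product distributions, and let the vectors $w_s$, $s\in X$, lie in a space of dimension $\rho$. Suppose that for each $s$ there is a linear functional $\phi_s$ on $\mathbf R^{\{0,1\}^J}$ such that $(\phi_s\otimes I)w_s$ is a nonzero multiple of $\xi_s^{\bar J}$. Then $|X|\le4^{|J|}\rho$.*

**Proof** Restrict the vectors of the $\rho$-dimensional space to each of the $2^{|J|}$ settings of $J$. These restrictions span a space $E$ of dimension at most $2^{|J|}\rho$, which contains every $\xi_s^{\bar J}$. Thus every $\xi_s$ lies in $\mathbf R^{\{0,1\}^J}\otimes E$, a space of dimension at most $4^{|J|}\rho$. □

**Lemma 3** *Let $n\ge2$, let $B$ satisfy* (R1)*, and fix a net $B'$, a plan $\pi$ and a node $v$. Let $X$ be a set of states at which $\pi$ uses entries of $v$ on which $B$ and $B'$ differ. Suppose that the rows $p_s$, $s\in X$, are independent. Then, for any real numbers $\lambda_s$, the vectors*
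$$w_s=p_s-q_s-\lambda_s(e_s-\gamma p_s),\qquad s\in X,$$
*span a space of dimension at least $|X|/37$.*

**Proof** Let $\rho$ be the dimension of the span, and write $w_s=(1+\gamma\lambda_s)p_s-q_s-\lambda_se_s$. We count the states of $X$ in four cases.

1. Suppose $\lambda_s=0$, and take $J=\{v\}$. The distributions $p_s^J$ and $q_s^J$ are distinct, hence independent. Some functional vanishes on the second but not the first. Lemma 2, with $\xi_s=p_s$, bounds the number of these states by $4\rho$.

2. Suppose $\lambda_s=-1/\gamma$. Then $\gamma w_s$ is row $s$ of the invertible matrix $I-\gamma Q$. There are at most $\rho$ such states.

In the remaining cases $\lambda_s\notin\{0,-1/\gamma\}$, and we take $J=\{1,2\}$. Regard $p_s^J$, $q_s^J$ and $e_s^J$ as $2\times2$ matrices. Each has rank one and entries summing to $1$. The first is strictly positive, and the last has a single nonzero entry.

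3. Suppose $q_s^J=e_s^J$. Some functional vanishes on this matrix but not on $p_s^J$. Lemma 2, with $\xi_s=p_s$, gives at most $16\rho$ states.

4. Suppose $q_s^J\ne e_s^J$. We claim that $e_s^J$ is outside the span of $p_s^J$ and $q_s^J$. Otherwise, since $e_s^J$ is not a multiple of $p_s^J$, we can write $q_s^J=\beta p_s^J+(1-\beta)e_s^J$. The determinant of this matrix is $\pm\beta(1-\beta)$ times an entry of $p_s^J$, so $\beta\in\{0,1\}$. The value $0$ is excluded by assumption. The value $1$ would make $e_s^J$ a multiple of $p_s^J$. This proves the claim. Some functional therefore vanishes on $p_s^J$ and $q_s^J$ but not on $e_s^J$. Lemma 2, with $\xi_s=e_s$, gives at most $16\rho$ states.

Adding the four bounds gives $|X|\le37\rho$. □

The next lemma is the known comparison between the disjoint rank and the essential rank of a matrix; see Karam [5]. We include its short proof. Write $K[R,C]$ for the submatrix with rows $R$ and columns $C$.

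**Lemma 4** *For every square matrix $K$ there are disjoint index sets $R,C$ of a common size $t$, and a diagonal matrix $\Lambda$, such that $K[R,C]$ is nonsingular and $\operatorname{rank}(K-\Lambda)\le3t$.*

**Proof** Choose disjoint $R,C$ with $K[R,C]$ nonsingular and $t$ maximal, allowing $t=0$. Let $O$ consist of the other indices. By maximality, the Schur complement
$$K[O,O]-K[O,C]\,K[R,C]^{-1}K[R,O]$$
is diagonal. Extend it by zeros to obtain $\Lambda$. Then $(K-\Lambda)[R\cup O,C\cup O]$ has rank $t$. Restoring the other $t$ rows and $t$ columns adds at most $2t$. □

## 5 Detecting Different Tables with One Plan

There is a continuum of competing nets, so we cannot take a union bound over them. Our decoder will access a competitor only through tests for the vanishing of polynomials. We count its behaviors by the linear algebra argument of Rónyai, Babai and Ganapathy [10], applied to an adaptive sequence of tests.

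**Lemma 5** *Consider a decision tree of depth at most $D$ on inputs $z\in\mathbf R^m$. Each test asks whether all polynomials in some set vanish at $z$, and all these polynomials have degree at most $\delta$. Then at most $(1+D\delta)^m$ leaves are reached.*

**Proof** Order the reached leaves so that "yes" branches precede "no" branches, and choose an input $z_i$ reaching leaf $i$. For each "no" on its path, choose a polynomial of that test that is nonzero at $z_i$. Let $F_i$ be their product.

We have $F_i(z_i)\ne0$. If $j<i$, the two paths separate at a test where $z_j$ answers "yes" and $z_i$ answers "no", so $F_i(z_j)=0$. The $F_i$ are therefore linearly independent polynomials of degree at most $D\delta$. □

**Definition 4** *A random plan is* $\alpha$-random *if its actions at different states are independent and $\Pr[\pi(s)=a]\ge\alpha>0$ for all $s$ and $a$. A plan is* $\ell$-balanced *if it uses each entry $(a,v,u)$ at $\ell$ or more states of $\mathcal S_v$.*

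**Definition 5** *An* $m$-parameter family *consists of pairs of nets $(B_z,B'_z)$, indexed by a subset of $\mathbf R^m$, in which each entry is either a constant or a coordinate of $z$.*

*A plan $\pi$ is* $x$-blind *to $z$ if $B_z$ satisfies* (R1) *and* (R2) *for $\pi$, the two nets have the same value function under $\pi$, and some node $v$ and set $X$ with $|X|\ge x$ satisfy the hypotheses of Lemma 3.*

**Theorem 1** *Fix an $m$-parameter family. If $\pi$ is $\alpha$-random and $\alpha x\ge1800$, then*
$$\Pr[\pi\text{ is $x$-blind to some }z]\le4\cdot2^{\,4nm-\alpha x/900}.$$

**Proof** We may assume $x\le N$. Since $\alpha\le1/k$, this implies $k\le N$ and $n\ge2$. Put $c=\lceil\alpha x/900\rceil$.

*Choosing the states to predict.* After drawing $\pi$, draw a set $T$ by including each state $s$ independently with probability
$$\frac{\alpha}{2\omega_s(\pi(s))}\in\Big[\frac\alpha2,\frac12\Big],\qquad\text{where }\omega_s(a)=\Pr[\pi(s)=a].$$
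Let $U=\mathcal S\setminus T$. We have $\Pr[\pi(s)=a\text{ and }s\in T]=\alpha/2$ for every $a$. Hence, conditional on $T$ and $\pi|_U$, the restriction $\pi|_T$ is uniform on $A^T$.

For a plan $\pi$ and a parameter $z$, define
$$K=(P-Q)(I-\gamma P)^{-1}.$$
Let $\mathcal E$ be the event that $\pi$ is $x$-blind to some $z$ for which $\operatorname{rank}K[U,T]\ge c$. We will bound the probability of $\mathcal E$ from both sides.

*A lower bound.* Fix a plan that is $x$-blind to some $z$, and fix one such $z$. For a diagonal matrix $\Lambda$ with entries $\lambda_s$, row $s$ of $(K-\Lambda)(I-\gamma P)$ is the vector $w_s$ of Lemma 3. Thus $\operatorname{rank}(K-\Lambda)\ge x/37$ for every $\Lambda$. Lemma 4 gives disjoint sets $R,C$, of size at least $x/111$, with $K[R,C]$ nonsingular.

Reveal $C\cap T$, and let $Y$ be its size. Its mean is at least $\alpha x/222>8$, and its variance is at most its mean. By Chebyshev's inequality, $Y\ge\alpha x/444$ with probability at least $1/2$.

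Choose $R'\subseteq R$ of size $Y$ with $K[R',C\cap T]$ nonsingular. Since $R$ and $C$ are disjoint, the states of $R'$ still belong to $U$ independently, each with probability at least $1/2$. With probability at least $1/2$, at least half of them do. When both events occur,
$$\operatorname{rank}K[U,T]\ge Y/2\ge\alpha x/888,$$
so this rank is at least $c$. We conclude that
$$\Pr[\mathcal E]\ge\tfrac14\Pr[\pi\text{ is $x$-blind to some }z].\tag{1}$$

*The decoder.* Now fix $T$ and $\pi|_U$. We may assume $|T|\ge c$, since otherwise $\mathcal E$ is impossible. Given $z$, define affine forms in an unknown vector $V\in\mathbf R^{\mathcal S}$:
$$f_{s,a}(V)=r(s)+\gamma p_{s,a}V-V(s)\quad(s\in\mathcal S,\ a\in A),$$
$$g_s(V)=(p_s-q_s)V\quad(s\in U).$$
The decoder receives $z$ and a word of $|T|-c$ actions. It maintains a linearly independent list $\Phi$ of forms, initially empty.

1. It goes through the forms $f_{s,\pi(s)}$ and $g_s$ for $s\in U$, in a fixed order. It adds each to $\Phi$ unless that form is already in the span of $\Phi$.
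2. It goes through the states $s\in T$ in a fixed order. If some $f_{s,a}$ is in the span of $\Phi$, it assigns the first such action $a$ to $s$. Otherwise it reads the next action $a$ of the word, assigns it to $s$, and adds $f_{s,a}$ to $\Phi$. It fails if it needs an action and the word is exhausted.

We claim that every $\pi|_T$ for which $\mathcal E$ holds is an output. Take a witness $z$, and supply the true action $\pi(s)$ whenever the decoder reads.

All forms in $\Phi$ then vanish at the common value function $V^\pi$. If $f_{s,a}$ lies in their span, then $f_{s,a}(V^\pi)=0$, and (R2) forces $a=\pi(s)$. So every prediction is correct.

It remains to count the reads. The vectors $b_t=e_t-\gamma p_t$, $t\in\mathcal S$, form a basis, and
$$p_s-q_s=\sum_tK[s,t]\,b_t .$$
The linear parts of the forms in Step 1 are $-b_s$ and $p_s-q_s$ for $s\in U$. They span a space of dimension $|U|+\operatorname{rank}K[U,T]\ge|U|+c$. Thus $|\Phi|\ge|U|+c$ after Step 1.

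Each read increases $|\Phi|$ by one. The affine forms vanishing at $V^\pi$ make up a space of dimension $N$, so there are at most $N-|U|-c=|T|-c$ reads. Padding the word if necessary proves the claim.

*An upper bound.* For a fixed word, the decoder is a decision tree on $z$. It makes at most $2|U|+k|T|\le kN$ tests of linear dependence. Each test asks whether all minors of a given order vanish in a matrix with $N+1$ columns, whose entries are polynomials in $z$ of degree at most $n$.

By Lemma 5, the number of outputs for this word is at most
$$\bigl(1+knN(N+1)\bigr)^m\le(2knN^2)^m\le N^{4m}.$$
There are $k^{|T|-c}$ words, and $\pi|_T$ is uniform among $k^{|T|}$ possibilities. Hence $\Pr[\mathcal E]\le N^{4m}k^{-c}\le2^{4nm-c}$. Together with (1), this proves the theorem. □

**Theorem 2** *Let $\pi$ be $\alpha$-random.*

1. *Fix a net $B$, and suppose $\alpha\ell\ge12600\,n^2$. The probability that $\pi$ is $\ell$-balanced, $B$ is regular for $\pi$, and $\pi$ does not distinguish $B$ is at most $8\cdot2^{-\alpha\ell/1800}$.*
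2. *Suppose $\alpha\ell\ge14400\,nM$. The probability that $\pi$ is $\ell$-balanced and fails to distinguish some net that is regular for it is at most $4\cdot2^{-\alpha\ell/1800}$.*

**Proof** We may assume that an $\ell$-balanced plan exists. Then $k\le N$, and $M\le knN\le2^{3n}$.

For the first part, suppose that the event occurs, with competitor $B'$. Let $v$ be a node at which the two nets differ in the most entries, say $j\ge1$. The set of all differing entries has size at most $jn$, so there are at most $M^{jn}\le2^{3jn^2}$ choices for it. Each choice defines a family with at most $jn$ parameters, in which the first net is $B$.

Let $X$ consist of the states of $\mathcal S_v$ at which $\pi$ uses a differing entry of $v$. Each state uses exactly one entry of $v$, so $|X|\ge j\ell$. By (R3), the corresponding rows are independent. Thus $\pi$ is $j\ell$-blind to a member of the family. Theorem 1 bounds the total probability by
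$$\sum_{j\ge1}4\cdot2^{\,7jn^2-j\alpha\ell/900}\le4\sum_{j\ge1}2^{-j\alpha\ell/1800}\le8\cdot2^{-\alpha\ell/1800}.$$

For the second part, use the $2M$-parameter family of all pairs of nets. As above, a plan in the event is $\ell$-blind to some member. Apply Theorem 1, noting that $8nM\le\alpha\ell/1800$. □

We can now answer the question of Section 1. By Lemma 1, the following theorem applies to almost every net whenever $r$ is nonconstant.

**Theorem 3** *If $L\ge2^{15}k^2n^2$, then each regular net is distinguished by all but a fraction $2^{-L/(4000k^2)}$ of the plans. If $L\ge2^{15}k^2nM$, then all but that fraction of the plans distinguish every regular net simultaneously.*

**Proof** Choose $\pi$ uniformly, and take $\alpha=1/k$ and $\ell=L/(2k)$. Put $y=L/k^2$. In either case $y\ge2^{15}n^2$, which forces $n\ge15$ and $k\le N$.

Each entry can be used at $L$ or more states of its test set, independently with probability $1/k$. By the Chernoff bound, $\pi$ fails to be $\ell$-balanced with probability at most $Me^{-L/(8k)}\le2^{3n}e^{-y/4}$.

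Since $\alpha\ell=y/2$, the appropriate part of Theorem 2 applies. The total probability of failure is at most
$$8\cdot2^{-y/3600}+2^{3n}e^{-y/4}\le2^{-y/4000}.\qquad□$$

The competing net need not have the same structure.

**Corollary 1** *Suppose that $\nu=n$ and $2^{n-2d}\ge2^{15}k^2n^2$, and let $B$ be regular. All but a fraction $2^{-7n^2}$ of the plans have the following property: every net of in-degree at most $d$ on the same nodes and actions, with the same value function as $B$, has the same transition distributions as $B$ under every action.*

**Proof** For each of the at most $2^{n^2}$ competing structures, regard both nets as nets over its union with $G$. The union has matching number $n$ and in-degree at most $2d$. Its test sets are all $\mathcal S$, so $B$ remains regular. Theorem 3 gives a failure fraction of at most $2^{-8n^2}$ for each structure. □

A uniformly random plan is usually neither useful nor easy to describe. The next two corollaries remove these objections in turn. To *redraw* a plan at rate $k\alpha\le1$ is to select each state independently with probability $k\alpha$ and give each selected state a uniformly random action. The result is $\alpha$-random.

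**Corollary 2** *Suppose that $L\ge2^{15}k^2n^2$ and $B$ is regular, and put $\varepsilon=480kn/\sqrt L$. For every plan $\pi_0$ and state $s_0$, some plan $\pi$ distinguishes $B$, differs from $\pi_0$ on at most a fraction $\varepsilon$ of the states, and satisfies*
$$|V_B^\pi(s_0)-V_B^{\pi_0}(s_0)|\le\varepsilon\,\frac{\max r-\min r}{(1-\gamma)^2}.$$

**Proof** Take $\alpha=160n/\sqrt L\le1/k$ and $\ell=\alpha L/2$, so that $\alpha\ell=12800n^2$. Redraw $\pi_0$ at rate $k\alpha=\varepsilon/3$. By the Chernoff bound and Theorem 2, the result fails to distinguish $B$ with probability at most
$$Me^{-\alpha L/8}+8\cdot2^{-7n^2}<1/3 .$$

Couple the runs of the two plans from $s_0$ until they first reach a selected state. The two values then differ by at most
$$\frac{\max r-\min r}{1-\gamma}\sum_{t\ge0}\gamma^t\Pr[\text{the run of }\pi_0\text{ is at a selected state at time }t].$$
Averaged over the selection, each probability in the sum is $\varepsilon/3$. The expected fraction of selected states is also $\varepsilon/3$. By Markov's inequality, each of the two remaining requirements fails with probability at most $1/3$. Some outcome therefore satisfies all three. □

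**Corollary 3** *Fix $k$ and $d$. For all sufficiently large $n$, every structure with $\nu=n$ and in-degree $d$ has a plan, computed by a Boolean circuit of size $O(n^3)$, that distinguishes every net regular for it.*

**Proof** Let $b=\lceil\log_2k\rceil$, and split the nodes into $b$ blocks, each with more than $d$ nodes. Let $\pi_0$ compute the parities of the blocks and apply a fixed surjection from $\{0,1\}^b$ to $A$. The parities remain uniformly distributed when any $d$ nodes are fixed, so $\pi_0$ is $L/(2k)$-balanced.

Take $\ell=L/(4k)$ and $\alpha=14400nM/\ell$. Since $M=O(n)$, we have $k\alpha N=O(n^2)$. Redraw $\pi_0$ at rate $k\alpha$. With probability at least $1/2$, at most $2k\alpha N$ states are selected. For large $n$, the plan is then still $\ell$-balanced.

The event in the second part of Theorem 2 has probability at most $4\cdot2^{-8nM}<1/2$. Some outcome with $O(n^2)$ selected states therefore distinguishes every net regular for it. Its circuit computes the parities and looks up those states in a list. □

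## 6 Harder Cases

We now show that the bounds of Theorem 3 cannot be improved by much. The first obstacle is an entry that the plan never uses.

**Theorem 4** *Every net fails to be distinguished by at least a fraction $(1-1/k)^{2^{n-d}}$ of the plans.*

**Proof** Choose an entry $(a,v,u)$ with $|pa(v)|=d$. The stated fraction of plans avoids $a$ at all $2^{n-d}$ states that agree with $u$. For these plans, changing the entry does not change the value function. □

Thus, for fixed $k$ and $\nu=n$, under the first hypothesis of Theorem 3, the fraction of plans that fail to distinguish a regular net is $2^{-\Theta(L)}$.

The second obstacle is a shortage of equations. Let $w$ be the number of nodes that are parents of some node.

**Theorem 5** *If $M>\min(2^n,k2^w)$, then almost every net is distinguished by no plan. In particular, this holds if every node has more than $n-\log_2(kn)$ parents, or if $d\nu<\log_2n$.*

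**Proof** Fix $\pi$. In the equation $V=r+\gamma PV$, the number $(PV)(s)$ depends only on $\pi(s)$ and on the values in $s$ of the $w$ parent nodes. So the rational map $B\mapsto V_B^\pi$ takes its values in an affine space of dimension at most $\min(2^n,k2^w)<M$.

Its Jacobian attains its maximum rank on an open subset of $(0,1)^M$ of full measure. By the constant rank theorem, each net in that subset lies on a curve of nets with the same value function. There are finitely many plans, so the first assertion follows.

If every node has more than $n-\log_2(kn)$ parents, then $M>2^n$. For the last case, note that every parent node is a parent of some matched child, since otherwise the matching could be enlarged. Hence $w\le d\nu$, and $k2^w<kn\le M$. □

For structures in which every node has $d$ parents, including itself, Theorems 3 and 5 place the largest permissible $d$ between $n-2\log_2(kn)-15$ and $n-\log_2(kn)$, up to rounding. For fixed $k$ and fixed $d\geq1$, they show that a matching number of order $\log n$ is both necessary and sufficient.

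## 7 Related Work

**Value Equivalence**

Grimm, Barreto, Farquhar, Silver and Singh [4] study the class of models that reproduce the value functions of a given set of plans. They show that this class can contain many models even when all plans are included. Theorem 3 shows that, among nets over a suitable structure, the class of a regular net collapses to a point for most choices of a single plan.

**Recovering Models from Values and Plans**

Adamczyk [1] recovers deterministic transitions from action values when the state values are distinct. The closest work is that of Letcher, Fellows, Goldie, Richens, Foerster and Richardson [7]. For finite processes, they prove that the action values of one generic utility determine deterministic transitions. For stochastic transitions they use $|\mathcal S|$ generic utilities, or $2b-1$ of them when each transition has an unknown support of size at most $b$. They also give processes for which one utility does not suffice, even with all plans and all discount factors.

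Regular nets have transitions of full support, so those sufficient conditions call for about $2^n$ utilities. Using the factored structure, we need one utility, which is prescribed and may depend on one node. We also need only the state values of one deterministic plan.

Richens, Abel, Bellot and Everitt [9] extract a model from an agent's behavior on many goals, and Batra [2] studies what optimal actions reveal about a transition kernel. In our setting the data are the values of a plan that need not be optimal.

**Identification by Counting Parameters**

That a model with few parameters may be fixed by a small amount of generic data is a familiar principle. Sontag [11] bounds the number of generic experiments needed to identify a differential equation, and Qi and Ranard [8] recover a local Hamiltonian from one eigenstate. Such dimension counts do not directly apply here, because the plans form a finite set and the utility cannot be perturbed. Theorem 1 takes their place.

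Taking slices of product vectors, as in Lemma 2, is standard in uniqueness proofs for tensor decompositions such as Kruskal's [6]. Lemmas 4 and 5 come from [5] and [10], as noted above.

## 8 Discussion

The expectation expressed in [3] is correct for large sparse nets with a sufficiently large matching number. If one expert's net is regular, then for almost every plan a second expert can match its values only by matching every table. Exact agreement on such a plan allows one to skip fusion only when there is nothing to fuse.

The results concern exact equality. They give no lower bound on the difference between two value functions, and no efficient method for recovering the tables. Since discounted values are limits of finite-horizon values, a distinguishing plan also separates $B$ from any given competitor at all sufficiently long discounted horizons. We have not treated a prescribed finite horizon, nonbinary nodes, or arcs within a phase, and we have not optimized the constants.

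Two further questions remain. One is to close the gap between $\log_2(kn)$ and $2\log_2(kn)$ in Section 6. The other is to construct the plan of Corollary 3 deterministically in polynomial time.

## References

[1] J. Adamczyk. Inferring transition dynamics from value functions. arXiv:2501.09081, 2025.

[2] N. Batra. From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301, 2026.

[3] A. Dekhtyar, J. Goldsmith, and J. L. Pearce. When plans distinguish Bayes nets. Manuscript, December 2001.

[4] C. Grimm, A. Barreto, G. Farquhar, D. Silver, and S. Singh. Proper value equivalence. arXiv:2106.10316, 2021.

[5] T. Karam. High-rank subtensors of high-rank tensors. arXiv preprint, 2022.

[6] J. B. Kruskal. Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18:95–138, 1977.

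[7] A. Letcher, M. Fellows, A. D. Goldie, J. Richens, J. N. Foerster, and O. Richardson. Inverting the Bellman equation: From Q-values to world models. arXiv:2606.21173, 2026.

[8] X.-L. Qi and D. Ranard. Determining a local Hamiltonian from a single eigenstate. *Quantum*, 3:159, 2019.

[9] J. Richens, D. Abel, A. Bellot, and T. Everitt. General agents need world models. In *Proc. International Conference on Machine Learning*, 2025.

[10] L. Rónyai, L. Babai, and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *Journal of the American Mathematical Society*, 14:717–735, 2001.

[11] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.
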